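# The exact limit on quantum advantage in predicting outcomes of experiments

Claude

*Autonomous unpublished manuscript*

## I. OVERVIEW

Many applications of machine learning (ML) to physics amount to predicting a function $f(x)=\mathrm{tr}(O\,\mathcal E(|x\rangle\langle x|))$, where $x$ is a classical input, $\mathcal E$ is an unknown quantum channel with $m$ output qubits, and $\|O\|\le1$. Huang *et al.* [8, Theorem 1] showed that coherent access to $\mathcal E$ is of limited use for this task; the full proof appears in [9]. If a quantum ML model reaches mean squared error $\epsilon$ with $N_Q$ queries, then a classical ML model reaches error $\mathcal O(\epsilon)$ with $\mathcal O(mN_Q/\epsilon)$ measurement outcomes. To our knowledge, this remains the best general bound.

Because the error grows by a constant factor, the bound leaves room for an exponential quantum advantage when the two models must be almost equally accurate. Two questions therefore remain:

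i. *Accuracy:* Can classical ML come arbitrarily close to the error of every quantum ML model with polynomially more data?

ii. *Exact trade-off:* Given $\epsilon$, $m$, $N_Q$ and a classical data size $N_C$, how large can the best classical error be?

We answer question i. affirmatively. For every $\eta\in(0,1)$, classical ML reaches expected error $\epsilon+\eta$ from

$$N_C\le\frac{2mN_Q}{1-h\big(\frac{1+\sqrt\eta}{2}\big)}\le\frac{2.78\,mN_Q}{\eta}\tag{1}$$

samples, where $h$ is the binary entropy in bits. This holds even if the quantum model keeps a quantum memory and consumes all of it to make a single prediction.

For question ii., we give matching upper and lower bounds. In particular, for every fixed $\eta<1-\epsilon$, the middle expression in (1) is optimal up to a factor $1+o(1)$ as $mN_Q\to\infty$. The same method goes below the $mN_Q/\epsilon$ scaling for structured families of channels, and it extends to adversarial inputs and to entire outcome distributions. As in [8, Theorem 1], all results concern sample complexity and make no claim about runtime.

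## II. INFORMATION-THEORETIC ASPECT

Let $\mathcal E$ map $n$ qubits to $m$ qubits, and let $\mathcal D$ be a distribution on $\{0,1\}^n$. Write $\mathrm{err}(g)=\mathbb E_{x\sim\mathcal D}|g(x)-f(x)|^2$. We compare two kinds of models.

- A *classical* model receives $N_C$ independent pairs $(x_i,o_i)$, where $x_i\sim\mathcal D$ and $o_i\in[-1,1]$ is a measurement outcome with conditional mean $f(x_i)$. It may use randomness, and it returns a function $f_C$.
- A *quantum* model has a memory of arbitrary finite dimension. It applies $\mathcal E$ to part of this memory $N_Q\ge1$ times, interleaved with arbitrary channels that do not depend on $\mathcal E$, and ends in a state $\rho_{\mathcal E}$. On input $x$, it performs a measurement $\{M_{x,a}\}_a$ with finitely many real outcomes and predicts the outcome $a$.

The prediction error of a memory state $\rho$ is

$$\mathrm{err}_Q(\rho)=\mathbb E_{x\sim\mathcal D}\sum_a\mathrm{tr}(\rho M_{x,a})\,|a-f(x)|^2 .$$

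We say that the quantum model *achieves error $\epsilon$ with probability $p$* if $\rho_{\mathcal E}\succeq p\rho$ for some state $\rho$ with $\mathrm{err}_Q(\rho)\le\epsilon$. For $p=1$, this is a bound on the mean error. The definition includes the models of [8, 9], which produce a function $f_Q$ with $\mathrm{err}(f_Q)\le\epsilon$ with probability at least $p$. For these, the memory holds a description of $f_Q$, and $\rho$ is its state conditioned on success.

The trade-off is governed by the function

$$\psi(v)=\Big[1-h\Big(\frac{1+\sqrt v}{2}\Big)\Big]\ln2=\sum_{j\ge1}\frac{v^j}{2j(2j-1)},\qquad 0\le v\le1 .$$

A random sign with mean $\mu$ has entropy $\ln2-\psi(\mu^2)$ in nats. The series shows that $\psi$ is increasing, convex and superadditive, and that $v/2\le\psi(v)\le v\ln2$. Define

$$\Delta(r)=\psi^{-1}(r\ln2)\ \text{ for } 0\le r\le1,\qquad \Delta(r)=1\ \text{ for } r\ge1 .$$

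Then $\Delta(r)\le(2\ln2)\,r$.

**Theorem 1.** *Fix a quantum ML model with $N_Q$ queries, a probability $p\in(0,1]$ and a data size $N_C$. Set*

$$K=2mN_Q+\log_2(1/p),\qquad T=N_C+1 .$$

*There is a classical ML model with $N_C$ samples that has the following property. For all $\mathcal E$, $\mathcal D$ and $\epsilon$ such that the quantum model achieves error $\epsilon$ with probability $p$,*

$$\mathbb E\,\mathrm{err}(f_C)\le\epsilon+\Delta(K/T).\tag{2}$$

*For each $\delta\in(0,1)$, there is also such a model that, with probability at least $1-\delta$, obeys*

$$\mathrm{err}(f_C)\le\epsilon+\Big(\sqrt{\Delta(K/T)}+4\sqrt{\ln(1/\delta)/T}\Big)^2.\tag{3}$$

Taking $p=1$ in (2) gives (1). By (3), error $\epsilon+\eta$ is reached with high probability from $\mathcal O((K+\log(1/\delta))/\eta)$ samples, and the case $\eta=\epsilon$ recovers [8, Theorem 1]. The classical model is built from the quantum model and needs no further knowledge of $\mathcal D$, $\epsilon$ or the family $\mathcal F$ of possible channels.

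The proof, in Section III, has four steps. We show that all possible memory states are close in relative entropy to one known state. We bound how much one unit of information can improve one prediction. We then update the known state with the classical labels, keeping track of the information used. Finally, we average the resulting predictors.

The argument of [8, 9] cannot reach this accuracy. It covers $\mathcal F$ by a net of squared radius $4\epsilon$ and returns a member of the net, and any rule that returns a member of $\mathcal F$ can lose a factor of two. For example, let $\mathcal D$ be uniform and let $\mathcal F$ realize all functions with values $\pm\sqrt\epsilon$. The prediction $f_Q=0$ has error $\epsilon$. A member of $\mathcal F$ selected from the data has expected error at least $2\epsilon(1-N_C2^{-n})$ on a random target.

Other limits on quantum advantage address different settings. Those of [2, 10] concern PAC learning from quantum examples or state-preparation unitaries. Boddu, Jain and Lin [4] convert one-way quantum messages into classical ones under product distributions, roughly doubling the error probability. The operator inequality in our first step is the standard max-information bound that they also use.

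Our classical model draws on sequential prediction. The leading term $2K\ln2/T$ corresponds to Vovk's aggregation bound for $2^K$ classical experts [12], and Weissman and Merhav [14] connected prediction with exponentially many experts to rate-distortion theory. Matrix exponential updates come from [11, 13] and were used to learn quantum states in [1], with regret of order $\sqrt T$. Averaging sequential predictors is standard [15], and the shifted loss behind (3) adapts an idea of [7]. Our contribution is the sharp bound against noncommuting predictions, its use to simulate arbitrary quantum learners, and the matching example in Section IV.

## III. ALGORITHMIC ASPECT

We now construct the classical model and prove Theorem 1. Let $D(\rho\|\sigma)=\mathrm{tr}\,\rho(\ln\rho-\ln\sigma)$. We use the Golden–Thompson inequality and the Gibbs variational principle [5]: for Hermitian $X,Y$ and any state $\rho$,

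$$\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}(e^Xe^Y),\qquad \ln\mathrm{tr}\,e^X\ge\mathrm{tr}(\rho X)-\mathrm{tr}(\rho\ln\rho).\tag{4}$$

If $K\ge T$, the prediction $f_C=0$ satisfies both claims. We therefore assume $K<T$ and abbreviate

$$\Delta=\Delta(K/T)\in(0,1),\qquad\lambda=\psi'(\Delta)>0,\qquad c=\lambda\Delta-\psi(\Delta).$$

By convexity, $\lambda v-\psi(v)\le c$ for all $v\in[0,1]$.

*a. A reference state:* Let $\mathcal R$ be the channel that discards its input and outputs $I/2^m$. Let $\sigma$ be the final memory state when every query is answered by $\mathcal R$. This state can be computed without data.

**Lemma 1.** *If $\rho$ is a state with $\rho_{\mathcal E}\succeq p\rho$, then $D(\rho\|\sigma)\le K\ln2$.*

*Proof.* Let $\omega\succeq0$ and $\omega'=(\mathcal E\otimes\mathrm{id})(\omega)$. Averaging over the $4^m$ Pauli operators $P$ on the output gives

$$(\mathcal R\otimes\mathrm{id})(\omega)=4^{-m}\sum_PP\omega'P\succeq4^{-m}\omega' .$$

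Channels preserve the operator order, so induction over the queries gives $\rho_{\mathcal E}\preceq4^{mN_Q}\sigma$. Hence $\rho\preceq2^K\sigma$, and the claim follows from operator monotonicity of the logarithm. ∎

The rest of the proof uses only the existence of a state $\rho$, unknown to the classical model, with

$$D(\rho\|\sigma)\le K\ln2\qquad\text{and}\qquad\mathrm{err}_Q(\rho)\le\epsilon.\tag{5}$$

Such a state is supported in the support of $\sigma$. We compress all $M_{x,a}$ to that subspace and so assume that $\sigma$ is invertible. We also clip the outcomes $a$ to $[-1,1]$, which cannot increase the error.

Set $A_x=\sum_aaM_{x,a}$, so that $\|A_x\|\le1$. For every real $b$,

$$\sum_a(a-b)^2M_{x,a}-(A_x-b)^2=\sum_a(a-A_x)M_{x,a}(a-A_x)\succeq0 .$$

Consequently,

$$\mathbb E_{x\sim\mathcal D}\,\mathrm{tr}\big[\rho\,(A_x-f(x))^2\big]\le\epsilon.\tag{6}$$

*b. An inequality for one prediction:* The next lemma is the origin of the function $\Delta$.

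**Lemma 2.** *Let $\nu$ be a finitely supported distribution on $\mathbb R$, and let $g\in[-1,1]$. For $y=\pm1$, set $\Phi_y=\sum_b\nu(b)\,e^{\lambda[(g-y)^2-(b-y)^2]}$. Then*

$$\frac{1+g}{2}\ln\Phi_{+1}+\frac{1-g}{2}\ln\Phi_{-1}\le c .$$

*Proof.* Let $y$ be a random sign with mean $g$. Given $y$, draw $b$ from

$$P(b|y)=\nu(b)\,e^{\lambda[(g-y)^2-(b-y)^2]}/\Phi_y .$$

Taking logarithms and averaging over $(y,b)$ gives

$$\mathbb E\ln\Phi_y=\lambda\,\mathbb E\big[(g-y)^2-(b-y)^2\big]-\mathbb E_y\,D\big(P(\cdot|y)\,\|\,\nu\big).$$

Let $\mu=\mathbb E[y|b]$ and $v=\mathbb E\mu^2-g^2\in[0,1]$. We have $\mathbb E(g-y)^2=1-g^2$ and $\mathbb E(b-y)^2\ge1-\mathbb E\mu^2$, so the first term is at most $\lambda v$. The averaged relative entropy is at least the mutual information

$$I(b;y)=\mathbb E\,\psi(\mu^2)-\psi(g^2)\ge\psi(g^2+v)-\psi(g^2)\ge\psi(v),$$

by convexity and superadditivity. Thus $\mathbb E\ln\Phi_y\le\lambda v-\psi(v)\le c$. ∎

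*c. The classical model:* Round each label $o_t$ independently to a sign $y_t$ with mean $o_t$, so that $\mathbb E[y_t|x_t]=f(x_t)$. Fix $\theta\in[0,1)$ and define

$$\Gamma(a,g,y)=(g-y)^2-\big((1-\theta)a+\theta g-y\big)^2 .$$

This is a polynomial in $a$, so we may substitute a Hermitian matrix for $a$. Start from $X_0=\ln\sigma$, and perform the following steps for $t=1,\dots,T$.

1. Form the state $W_t=e^{X_{t-1}}/\mathrm{tr}\,e^{X_{t-1}}$.
2. For each $x$, let $g_t(x)$ be the smallest $g\in[-1,1]$ with
$$\mathrm{tr}\big(W_te^{\lambda\Gamma(A_x,g,+1)}\big)=\mathrm{tr}\big(W_te^{\lambda\Gamma(A_x,g,-1)}\big).\tag{7}$$
3. Set $X_t=X_{t-1}+\lambda\Gamma(A_{x_t},g_t(x_t),y_t)$.

The output is $f_C=\frac1T\sum_{t=1}^Tg_t$. It depends only on the first $T-1=N_C$ samples; the last sample serves only in the analysis.

Equation (7) always has a solution. For $a\in[-1,1]$ we have $\Gamma(a,1,+1)\le0\le\Gamma(a,1,-1)$, and both inequalities reverse at $g=-1$. By continuity, the solutions form a nonempty closed set.

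**Lemma 3.** *For every sequence $(x_t,y_t)_{t\le T}$ and every state $\rho$ with $D(\rho\|\sigma)\le K\ln2$,*

$$\sum_{t=1}^T\mathrm{tr}\big[\rho\,\Gamma(A_{x_t},g_t(x_t),y_t)\big]\le T\Delta .$$

*Proof.* Fix $t$ and put $g=g_t(x_t)$. Let $\nu$ be the spectral distribution of $(1-\theta)A_{x_t}+\theta g$ in the state $W_t$. The two sides of (7) are then the numbers $\Phi_{\pm1}$ of Lemma 2. They are equal, so each is at most $e^c$.

The Golden–Thompson inequality now gives $\mathrm{tr}\,e^{X_t}\le e^c\,\mathrm{tr}\,e^{X_{t-1}}$ for either value of $y_t$. Since $\mathrm{tr}\,e^{X_0}=1$, the variational principle yields

$$Tc\ge\ln\mathrm{tr}\,e^{X_T}\ge\lambda\sum_t\mathrm{tr}\big[\rho\,\Gamma(A_{x_t},g_t(x_t),y_t)\big]-K\ln2 .$$

Finally, $T\psi(\Delta)=K\ln2$, so $Tc+K\ln2=\lambda T\Delta$. ∎

*d. Proof of Theorem 1:* Expanding the square gives $\Gamma=(1-\theta)z$, where

$$z(a,g,y)=(g-y)^2-(a-y)^2+\theta(a-g)^2=(g-a)\big((1+\theta)g+(1-\theta)a-2y\big).$$

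Take $\rho$ as in (5) and define

$$U_t=\mathrm{tr}\big[\rho\,z(A_{x_t},g_t(x_t),y_t)\big],\qquad V_t=\mathbb E_{x\sim\mathcal D}\,\mathrm{tr}\big[\rho\,(A_x-g_t(x))^2\big].$$

Lemma 3 states that $\sum_tU_t\le T\Delta/(1-\theta)$.

Let $\mathbb E_t$ denote expectation conditioned on the first $t-1$ rounded samples. Averaging $(g-y)^2-(a-y)^2$ over a sign $y$ with mean $f(x)$ gives $(g-f(x))^2-(a-f(x))^2$. Together with (6), this implies

$$\mathbb E_tU_t\ge\mathrm{err}(g_t)-\epsilon+\theta V_t.\tag{8}$$

By convexity, $\mathrm{err}(f_C)\le\frac1T\sum_t\mathrm{err}(g_t)$. Choosing $\theta=0$, summing (8) and taking expectations proves (2).

For (3), take $\theta>0$ and $\kappa=\theta/16$. The factorized form of $z$ shows that $|z|\le4|g-a|$. Hence $|U_t|\le8$ and, by Jensen's inequality, $\mathbb E_tU_t^2\le16V_t$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and then (8), we obtain

$$\mathbb E_t\,e^{-\kappa U_t}\le1-\kappa(\mathbb E_tU_t-\theta V_t)\le e^{-\kappa(\mathrm{err}(g_t)-\epsilon)} .$$

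It follows that $\exp\big(\kappa\sum_t[\mathrm{err}(g_t)-\epsilon-U_t]\big)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,

$$\mathrm{err}(f_C)\le\epsilon+\frac{\Delta}{1-\theta}+\frac{d^2}{\theta},\qquad d=4\sqrt{\ln(1/\delta)/T}.$$

The choice $\theta=d/(\sqrt\Delta+d)$ gives (3). ∎

## IV. CONCRETE EXAMPLE: THE LARGEST POSSIBLE ADVANTAGE

We next show that (2) is asymptotically attained for every $\epsilon$ and every data size, unless it exceeds the trivial error one. The lower bound holds for a stronger kind of classical model, which chooses its inputs $x$ adaptively and may perform any measurement on the outputs $\mathcal E(|x\rangle\langle x|)$.

**Theorem 2.** *Let $m,N_Q,N_C\ge1$ and $0\le\epsilon<1$. Set $K=2mN_Q$, $T=N_C+1$ and $\Delta_*=\min\{\Delta(K/T),1-\epsilon\}$. There are an input length $n$ and a family $\mathcal F$ of channels with $m$ output qubits such that the following hold for uniform $\mathcal D$ and $O=Z_1$.*

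- *A quantum ML model with $N_Q$ queries outputs, with certainty, a function with $\mathrm{err}(f_Q)\le\epsilon$ for every $\mathcal E\in\mathcal F$.*
- *Every classical ML model with $N_C$ experiments has, for some $\mathcal E\in\mathcal F$,*

$$\mathbb E\,\mathrm{err}(f_C)\ge\epsilon+\max\big\{\tfrac1{20},\,1-6K^{-1/3}\big\}\,\Delta_* .\tag{9}$$

Error $\epsilon+\Delta_*$ is always attainable, either by Theorem 1 or by predicting zero. The largest possible classical error is therefore

$$\epsilon+(1-o(1))\min\Big\{\Delta\Big(\frac{2mN_Q}{N_C+1}\Big),\,1-\epsilon\Big\}$$

as $mN_Q\to\infty$, uniformly in $N_C$ and $\epsilon$. Inverting $\Delta$ gives the optimality of (1).

The construction hides a string in a weak parity signal, as does the example in [9]. We add a superdense coding branch [3] that basis inputs almost never reach, and a component of the signal that neither model can learn.

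*Proof.* Let $0<\beta^2<\Delta_*$ with $\beta>0$; we fix its value at the end. Choose $\epsilon_0\in[0,\epsilon)$, or $\epsilon_0=0$ if $\epsilon=0$. Since $1-\beta^2>\epsilon$, the number $s=\sqrt{\epsilon_0/(1-\beta^2)}$ lies in $[0,1]$.

*The channels.* The input consists of a data register and a flag register, each of $\ell$ qubits, and we write $x=(u,v)$. Throughout the proof, $o(1)$ refers to $\ell\to\infty$ and is uniform over classical models. For $k\in\{0,1\}^K$ and $\xi:\{0,1\}^\ell\to\{\pm1\}$, set

$$\chi_k(u)=(-1)^{k_1u_1+\dots+k_Ku_K},\qquad\varphi(u)=\chi_k(u)\big[(1-s)\beta+s\,\xi(u)\big].$$

Split $k$ into $N_Q$ blocks of $2m$ bits, each labelling an $m$-qubit Pauli operator. The channel $\mathcal E_{k,\xi}$ first tests whether the flag is in the state $|+\rangle^{\otimes\ell}$.

- If so, it reads an index $j$ modulo $N_Q$ from $\lceil\log_2N_Q\rceil$ data qubits. It applies the $j$-th Pauli operator to $m$ other data qubits and outputs them.
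- If not, it measures the data register, obtains $u$, and outputs $(I+\varphi(u)Z_1)/2^m$.

A basis input passes the test with probability $2^{-\ell}$. Hence $f(u,v)=(1-2^{-\ell})\varphi(u)+2^{-\ell}e_k(u)$, where the sign $e_k(u)$ does not depend on $\xi$. Let $\mathcal F$ consist of all $\mathcal E_{k,\xi}$ with $s^2\,\mathbb E_u(\xi(u)-\beta)^2\le\epsilon$.

*The quantum model.* In query $j$, it supplies the flag $|+\rangle^{\otimes\ell}$, the index $j$, and halves of $m$ Bell pairs. A Bell measurement reveals block $j$ of $k$. After $N_Q$ queries it outputs $f_Q=(1-2^{-\ell})\beta\chi_k+2^{-\ell}e_k$. The error is at most $\epsilon$ by the definition of $\mathcal F$.

*Reduction to noisy parities.* Draw $k$ uniformly, and draw the signs $\xi(u)$ independently with mean $\beta$. Then $\mathcal E_{k,\xi}\in\mathcal F$ with probability $1-o(1)$, by the law of large numbers, or trivially if $s=0$. We may assume $|f_C|\le1$, so all errors are at most four. Up to $o(1)$, it therefore suffices to bound the average error under this prior. At a further cost of $o(1)$, we may assume that all experiments take the second branch and that the target is $\varphi$.

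The output state can then be prepared from a sign with mean $\varphi(u)$, and we give the model this sign. We generate it by tossing a coin, which we also reveal. With probability $s$, the sign is $\chi_k(u)\xi(u)$. Otherwise it is $\chi_k(u)\zeta$, for a fresh sign $\zeta$ with mean $\beta$.

Each experiment now either repeats a known value or reveals $\chi_k(u)$ multiplied by a previously unused sign with mean $\beta$. Add experiments with fresh noise at a fixed input until exactly $N_C$ new values have been revealed. These values have the form $\chi_k(u_i)\zeta_i$, where the $u_i$ are chosen adaptively and the $\zeta_i$ are independent signs with mean $\beta$.

Let $\mathcal T$ be the full transcript, including the model's randomness. Let $\pi(\cdot|\mathcal T)$ be the posterior distribution of $k$, and let $P_{\rm guess}=\mathbb E\max_k\pi(k|\mathcal T)$. For every $u$ that was not queried, $\xi(u)$ still has mean $\beta$ given $(\mathcal T,k)$, so

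$$\mathbb E\big[(f_C(u,v)-\varphi(u))^2\,\big|\,\mathcal T,k\big]=(f_C(u,v)-\beta\chi_k(u))^2+\epsilon_0 .$$

The queried points form a fraction $o(1)$ of all points. Given $\mathcal T$, the mean of the first term is minimized by the posterior mean of $\beta\chi_k$. The parities are orthonormal, so this minimum is $\beta^2(1-\sum_k\pi(k|\mathcal T)^2)$. We conclude that

$$\mathbb E\,\mathrm{err}(f_C)\ge\epsilon_0+\beta^2(1-P_{\rm guess})-o(1).\tag{10}$$

*The guessing probability.* We use the standard converse argument for a binary symmetric channel with feedback. Let $P_k$ be the law of $\mathcal T$ given $k$. Let $Q$ be its law when every new value is a fair sign. Under $P_k$, the log-likelihood ratio is

$$\Lambda=\ln\frac{dP_k}{dQ}=\sum_{i=1}^{N_C}\ln(1+\beta\zeta_i).$$

Its mean is $N_C\psi(\beta^2)$. Its variance is

$$N_C(1-\beta^2)\operatorname{artanh}^2\beta\le N_C\beta^2\le2N_C\psi(\beta^2),$$

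where the first inequality is $t\le\sinh t$ for $\beta=\tanh t$. Put $S=K\ln2$, and note that $N_C\psi(\Delta_*)\le S$.

Suppose first that $K>216$. Let $\alpha=S^{-1/3}<1/5$ and $\beta^2=(1-2\alpha)\Delta_*$. Convexity of $\psi$ gives $\mathbb E\Lambda\le(1-2\alpha)S$ and $\operatorname{Var}\Lambda\le2S$. For any guess $\hat k(\mathcal T)$, a change of measure and Chebyshev's inequality yield

$$\Pr[\hat k=k]\le\Pr[\Lambda>(1-\alpha)S]+2^{-K}e^{(1-\alpha)S}\sum_{k}Q(\hat k=k)\le\frac{2}{\alpha^2S}+e^{-\alpha S}\le3\alpha .$$

Thus $\beta^2(1-P_{\rm guess})\ge(1-5\alpha)\Delta_*>(1-6K^{-1/3})\Delta_*$.

For any $K\ge2$, we may instead take $\beta^2=\Delta_*/4$. Then $I(k;\mathcal T)\le\mathbb E\Lambda\le S/4$, and Fano's inequality gives $P_{\rm guess}\le1/4+1/K\le3/4$. Thus $\beta^2(1-P_{\rm guess})>\Delta_*/20$.

Both bounds are strict. Taking $\epsilon_0$ close enough to $\epsilon$ and then $\ell$ large enough in (10) proves (9). ∎

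## V. EXTENSIONS

*a. Structured families of channels:* The example above carries the largest possible amount of information in each query. When the channels carry less, the classical data size decreases accordingly.

**Theorem 3.** *For $p=1$ and $\mathcal E\in\mathcal F$, Theorem 1 holds with the following values of $K$.*

1. *Suppose that the expected Hamming weight of the output is at most $w\in(0,m/2]$ for every input state and every $\mathcal E\in\mathcal F$. Then one can take $K=2N_Q\,w\log_2(em/w)$.*
2. *Suppose that there are a channel $\mathcal R$ and $\gamma\in(0,1]$ such that $\mathcal E-(1-\gamma)\mathcal R$ and $(1+\gamma)\mathcal R-\mathcal E$ are completely positive for every $\mathcal E\in\mathcal F$. Then one can take $K=\gamma^2N_Q$.*

For outputs with a bounded number of excitations, the factor $m$ thus becomes $\log m$. In the second case, the signal has amplitude at most $\gamma$, and the natural target is $\eta=\Theta(\gamma^2)$. Then $N_C=\mathcal O(N_Q)$, with no dependence on $m$ or $\gamma$.

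*Proof.* By (5), it suffices to find a state $\sigma$ with $D(\rho_{\mathcal E}\|\sigma)\le K\ln2$ for all $\mathcal E\in\mathcal F$.

For the first case, let $q=w/m$ and $\tau=\mathrm{diag}(1-q,q)^{\otimes m}$. Obtain $\sigma$ by answering every query with $\tau$. Write $H$ for the von Neumann entropy. Every output state $\omega_B$ of $\mathcal E$ obeys

$$H(\omega_B)\le-\mathrm{tr}(\omega_B\ln\tau)\le m\,h(q)\ln2\le w\ln(em/w).$$

Just after a query, the true and reference states have the forms $\omega_{RB}$ and $\sigma_R\otimes\tau$, where $R$ is the rest of the memory. The Araki–Lieb inequality $H(\omega_R)-H(\omega_{RB})\le H(\omega_B)$ gives

$$\begin{aligned}D(\omega_{RB}\|\sigma_R\otimes\tau)&=D(\omega_R\|\sigma_R)+H(\omega_R)-H(\omega_{RB})-\mathrm{tr}(\omega_B\ln\tau)\\&\le D(\omega_R\|\sigma_R)+2w\ln(em/w).\end{aligned}$$

Relative entropy does not increase under channels, so induction over the queries proves the claim.

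For the second case, we use the classical simulation method of quantum metrology [6]. The maps $\mathcal E_\pm=\mathcal R\pm(\mathcal E-\mathcal R)/\gamma$ are channels. Choosing between them with a sign of mean $\gamma$ implements $\mathcal E$, and a fair sign implements $\mathcal R$. Hence $\rho_{\mathcal E}$ and $\sigma=\rho_{\mathcal R}$ are the images, under one channel, of two product distributions on $N_Q$ signs. Therefore $D(\rho_{\mathcal E}\|\sigma)\le N_Q\psi(\gamma^2)\le N_Q\gamma^2\ln2$. ∎

*b. Adversarial inputs:* Exponential quantum advantages are possible when predictions must be accurate for every input [8, 9]. They disappear if the classical model sees the outcome after each prediction and is judged by its accumulated error.

**Corollary 4.** *Suppose that a quantum ML model with $N_Q$ queries has mean squared error at most $\epsilon$ on every input. There is a classical rule that predicts $g_t(x_t)$ before seeing $o_t$ and obeys*

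$$\frac1T\sum_{t=1}^T\mathbb E\,|g_t(x_t)-f(x_t)|^2\le\epsilon+\Delta(2mN_Q/T),$$

*even if each $x_t$ is chosen by an adversary who knows $\mathcal E$ and the past.*

*Proof.* If $2mN_Q\ge T$, predict zero. Otherwise use Lemma 3 with $\theta=0$ and $\rho=\rho_{\mathcal E}$, which holds for every sequence. Conditioned on the past and on $x_t$, the $t$-th summand has mean at least $|g_t(x_t)-f(x_t)|^2-\epsilon$. ∎

*c. Entire outcome distributions:* Replace $O$ by any measurement with a finite outcome set $\mathcal Y$, and let $P_x$ be its outcome distribution on $\mathcal E(|x\rangle\langle x|)$. The classical data are pairs $(x_t,y_t)$ with $y_t\sim P_{x_t}$. The outcomes $q$ of the quantum model's measurement $\{M_{x,q}\}_q$ are now strictly positive distributions on $\mathcal Y$. Its error in a state $\rho$ is $\mathbb E_x\sum_q\mathrm{tr}(\rho M_{x,q})D(P_x\|q)$.

**Theorem 5.** *Let $K$ and $T$ be as in Theorem 1. If the quantum model achieves error $\epsilon$ with probability $p$ in this sense, then $N_C$ classical samples suffice to produce distributions $\hat P_x$ with*

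$$\mathbb E\,\mathbb E_{x\sim\mathcal D}\,D(P_x\|\hat P_x)\le\epsilon+K\ln2/T .$$

The bound does not depend on $|\mathcal Y|$. It applies, for instance, to the $2^m$ outcomes of measuring every output qubit.

*Proof.* Take $\rho$ and $\sigma$ as in Lemma 1, and compress to the support of $\sigma$. The operators $\Pi_{x,y}=\sum_qq(y)M_{x,q}$ are positive definite and sum over $y$ to the identity. Following the matrix Bayes rule of [13], set

$$X_t=\ln\sigma+\sum_{i\le t}\ln\Pi_{x_i,y_i},\qquad g_t(y|x)=\frac{\mathrm{tr}(e^{X_{t-1}}\Pi_{x,y})}{\mathrm{tr}\,e^{X_{t-1}}} .$$

The two inequalities in (4) give

$$\sum_{t=1}^T\ln g_t(y_t|x_t)\ge\ln\mathrm{tr}\,e^{X_T}\ge\sum_{t=1}^T\mathrm{tr}(\rho\ln\Pi_{x_t,y_t})-K\ln2 .$$

The logarithm is operator concave, so the operator Jensen inequality gives $\ln\Pi_{x,y}\succeq\sum_q\ln q(y)\,M_{x,q}$. Subtract both ends of the display from $\sum_t\ln P_{x_t}(y_t)$ and take expectations. This yields

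$$\sum_{t=1}^T\mathbb E\,\mathbb E_x\,D\big(P_x\|g_t(\cdot|x)\big)\le T\epsilon+K\ln2 .$$

By convexity, $\hat P_x=\frac1T\sum_tg_t(\cdot|x)$ satisfies the claim. ∎

## VI. CONCLUSION

We have determined the largest sample advantage of quantum ML in average-case prediction, including its leading constant. One coherent query yields at most $2m$ bits. At excess error $\eta$, one classical label is worth at least $1-h\big(\frac{1+\sqrt\eta}{2}\big)$ bits. The ratio of these two numbers is the asymptotic worst-case exchange rate between queries and labels.

For classical ML, this means that no level of average accuracy is reserved for quantum learners, up to an arbitrarily small additive error and a polynomial increase in data. For quantum ML, the full factor in (1) is attainable, although our example is designed for that purpose. Our classical model also manipulates matrices as large as the quantum memory, so large advantages in runtime remain possible. It would be useful to identify physical families for which its updates can be carried out efficiently.

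[1] S. Aaronson, X. Chen, E. Hazan, S. Kale, and A. Nayak. Online learning of quantum states. *arXiv:1802.09025*, 2018.

[2] S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *arXiv:1607.00932*, 2016.

[3] C. H. Bennett and S. J. Wiesner. Communication via one- and two-particle operators on Einstein–Podolsky–Rosen states. *Phys. Rev. Lett.*, 69:2881, 1992.

[4] N. G. Boddu, R. Jain, and H.-H. Lin. On relating one-way classical and quantum communication complexities. *arXiv:2107.11623*, 2021.

[5] E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.*, 529:73–140, 2010.

[6] R. Demkowicz-Dobrzański, J. Kołodyński, and M. Guţă. The elusive Heisenberg limit in quantum-enhanced metrology. *Nat. Commun.*, 3:1063, 2012.

[7] D. van der Hoeven, N. Zhivotovskiy, and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. *arXiv:2308.07588*, 2023.

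[8] H.-Y. Huang, R. Kueng, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, J. R. McClean, and J. Preskill. Fundamental aspects of solving quantum problems with machine learning. Manuscript.

[9] H.-Y. Huang, R. Kueng, and J. Preskill. Information-theoretic bounds on quantum advantage in machine learning. *Phys. Rev. Lett.*, 126:190505, 2021.

[10] N. Isogai, S. Yoshida, and M. Murao. Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. *arXiv:2609.38403*, 2026.

[11] K. Tsuda, G. Rätsch, and M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Mach. Learn. Res.*, 6:995–1018, 2005.

[12] V. Vovk. A game of prediction with expert advice. *J. Comput. Syst. Sci.*, 56(2):153–173, 1998.

[13] M. K. Warmuth and D. Kuzmin. Bayesian generalized probability calculus for density matrices. *Mach. Learn.*, 78:63–101, 2010.

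[14] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Trans. Inf. Theory*, 49(12):3185–3194, 2003.

[15] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27(5):1564–1599, 1999.
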